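# Representation Invariant Near-ignorance Models that Learn: an Exact Classification above a Count Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Imprecise Dirichlet Model (IDM) and the Gamma model of Mangili and Benavoli both satisfy the representation invariance principle (RIP). We determine the general form of the models that obey the generalized Bayes rule, satisfy RIP for all predictive inferences, and learn. Here learning only means that, after some binary sample, there is positive lower probability that the next two outcomes differ. Every such model has a threshold $b$, independent of the number of categories, with the following property. Once each category has been observed $b$ times, the inferences are exactly the envelopes of Dirichlet posteriors with real-weighted hidden observations, reweighted by functions $H(Kp)$, where $K$ ranges over all stochastic matrices. The weights are uniformly bounded and the functions $H$ are uniformly doubling along lines. Conversely, every such family satisfies RIP and learns above a threshold, and it does so at all counts if its weight vectors are non-negative and non-zero. We deduce that a prior on the open simplex belongs to a RIP model that learns if and only if it is doubling along lines. Normalized Gamma and stable priors pass this test, and normalized inverse Gaussian priors fail it.

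**Keywords:** Prior near-ignorance, Representation invariance, Imprecise Dirichlet Model, Neutrality, Doubling measure.

## 1. Introduction

Suppose that independent observations are drawn from a finite set of categories $X$, with an unknown vector of chances $P$ in the simplex

$$\Delta_X=\Big\{p\in[0,1]^X:\ \sum_{x\in X}p_x=1\Big\}.$$

Let $n$ be the vector of counts. When little is known about the source of the data, the division into categories is largely arbitrary. Walley's *representation invariance principle* (RIP) asks that inferences be unaffected when categories are merged, split or renamed [2]. To meet it, Walley used a set of priors, the *Imprecise Dirichlet Model* (IDM). It consists of the distributions $\mathrm{Dir}(\alpha)$ whose parameters have a fixed sum $s_0$.

It is natural to ask how much freedom this principle leaves. De Cooman, Miranda and Quaeghebeur [4] raised the question for predictions about the next observation. De Cooman, De Bock and Diniz [5] developed a framework for all predictive inferences and constructed further invariant systems, including skeptical variants of the IDM and a Haldane system. Mangili and Benavoli [1] looked for alternatives among the Normalized Infinitely Divisible (NID) distributions. Two of their three imprecise NID (INID) models violate RIP. The third, the Gamma-INID model, satisfies it, and has the densities

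$$\Big(\sum_x\beta_xp_x\Big)^{-s_0}\prod_xp_x^{\alpha_x-1},\qquad \alpha_x,\beta_x>0,\quad \sum_x\alpha_x=s_0. \tag{1}$$

They observed that in this model RIP is a property of the envelopes and need not hold for an individual prior.

This last feature is the obstacle to a general description. The classical characterizations of the Dirichlet distribution, by sufficientness [6] or by independence of parameters [7, 8], impose equations on a single prior. RIP only equates the envelopes of sets of priors that live on different simplexes.

The main result of this paper is that (1) already displays the general form. Its densities are a Dirichlet kernel times a fixed function of a linear form with free coefficients. We allow an arbitrary function of finitely many linear forms:

$$H(Kp)\prod_xp_x^{\alpha_x-1}. \tag{2}$$

Here $K$ is a free stochastic matrix, and $\alpha$ is obtained by assigning fixed real weights $s_1,\dots,s_k$ freely to the categories. We prove that every RIP model that learns is the envelope of families of type (2), as soon as all counts reach a threshold that depends only on the model. The equality is exact. We also find the conditions on $H$ and on the weights that are necessary and sufficient above a threshold. The model is not assumed to have densities or any parametric form.

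The central step shows that every extreme prior of the model can be refined, without leaving the model, by independent Dirichlet kernels inside its categories. Its proof uses the stick-breaking coordinates of Connor and Mosimann [9] and a Ramsey argument in the manner of Brunel and Sucheston [13]. It ends with moment recursions of a kind familiar from characterizations of stick-breaking priors [10]. Priors that modify a Dirichlet law through finitely many functionals have been proposed as a modelling device by Kessler, Hoff and Dunson [11]; here invariance forces this form. The regularity condition on $H$ is a relative of the isotropic doubling condition of Kovalev, Maldonado and Wu [12].

Section 2 gives the definitions, and Section 3 introduces the models built from (2). Section 4 contains the classification. Section 5 determines which priors are compatible with RIP and learning, and applies the criterion to the three NID families of [1]. Section 6 discusses the scope of the results. The proofs are in the appendix.

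## 2. Representation invariant models

A category set is a finite set with at least two elements, and $\Delta_X^\circ$ is the open simplex. We write $p^a=\prod_xp_x^{a_x}$. A number $b$ also denotes the constant vector, so $n\ge b$ means that every count is at least $b$. For a measure $\sigma$, the posterior $\sigma^n$ is the probability measure proportional to $p^n\sigma(dp)$. For a map $\rho:X\to Y$ and $a\in\mathbb R^X$, the vector $\rho a\in\mathbb R^Y$ is obtained by summing $a$ over the fibres of $\rho$. The Haldane measure is $\Lambda_X(dp)=\prod_xp_x^{-1}dp$. Vague convergence means convergence on continuous functions with compact support in the open simplex.

### 2.1. Invariance and learning

**Definition 1.** A *model* assigns to each category set $X$ and each count vector $n$ a non-empty, convex, weakly closed set $\mathscr M_X(n)$ of probability measures on $\Delta_X$. Its lower expectation is $\underline E[f|n]=\inf_{\sigma\in\mathscr M_X(n)}\int f\,d\sigma$. We require the generalized Bayes rule [3]:

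$$\underline E[P^m|n]>0\quad\Longrightarrow\quad\mathscr M_X(n+m)=\{\sigma^m:\sigma\in\mathscr M_X(n)\}. \tag{3}$$

The model satisfies *RIP* if, for every surjection $\rho:X\to Y$, every $n$ and every polynomial $f$ on $\Delta_Y$,

$$\underline E[f(\rho P)|n]=\underline E[f|\rho n]. \tag{4}$$

It *learns* if, on two categories, $\underline E[P_1P_2|n]>0$ for at least one $n$.

Sets of priors, one on each open simplex, generate a model: take for $\mathscr M_X(n)$ the closed convex hull of the posteriors. Rule (3) holds because, under its hypothesis, updating is continuous and maps segments onto segments.

Predictive inferences are expectations of polynomials, so (4) is RIP as used in [1], with relabellings included. By separation, it says that $\rho$ maps $\mathscr M_X(n)$ onto $\mathscr M_Y(\rho n)$. It implies prior ignorance about each chance: the common value of $\underline E[P_x|0]$ is at most $1/|X|$ for every $X$, and so is zero. The learning condition is weak, and every consistent model satisfies it.

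**Definition 2.** An *invariant tail of order* $b\ge1$ is a family of non-empty, convex, weakly compact sets $\mathscr M_X(n)$ of probability measures on $\Delta_X^\circ$, defined for all $X$ and all $n\ge b$, that satisfies (3) and (4) at these counts.

**Proposition 1.** *If a model satisfies RIP and learns, then for some integer $b$ its restriction to the counts $n\ge b$ is an invariant tail.*

For the IDM one can take $b=1$. In an invariant tail the hypothesis of (3) always holds, by compactness. Hence $\mathscr M_X(n)$ is the set of posteriors of the non-zero members of the *cone of priors*

$$\mathscr C_X=\{c\,p^{-b}\sigma(dp):\ c\ge0,\ \sigma\in\mathscr M_X(b)\}. \tag{5}$$

These priors are Radon measures on $\Delta_X^\circ$ and may be improper. A prior is *extreme* if it spans an extreme ray of $\mathscr C_X$. Equivalently, its posterior is an extreme point of $\mathscr M_X(n)$ for one, and then for every, $n\ge b$.

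### 2.2. Doubling along lines

Let $w\in\mathbb R^X$ have sum zero, and put $O_w=\{u\in\Delta_X^\circ:|w_x|<u_x/4\text{ for all }x\}$.

**Definition 3.** A Radon measure $\eta$ on $\Delta_X^\circ$ is *$D$-doubling along lines*, where $D\ge1$, if for every such $w$ and every Borel set $R\subset O_w$,

$$\int_0^1\eta(R+tw)\,dt\le D\int_0^1\eta(R-tw)\,dt. \tag{6}$$

A function $H$ has this property if the measure $H(p)dp$ has it. For $H$ continuous on $\Delta_X$, this means that

$$\int_0^1H(u+tw)\,dt\le D\int_0^1H(u-tw)\,dt\qquad\text{whenever }|w_x|\le u_x/4\text{ for all }x. \tag{7}$$

Thus the two halves of a short segment carry comparable mass. We shall use three elementary facts.

- **(D1)** Positive combinations and vague limits preserve (6). Indeed, (6) compares two measures on the open set $O_w$, and can be tested on continuous functions $\varphi\ge0$ with compact support.
- **(D2)** Let $G>0$ satisfy $c^{-1}\le G(u+tw)/G(u)\le c$ for all $w$, all $u\in O_w$ and $|t|\le1$. Multiplication by $G$ then changes $D$ to at most $c^2D$, as one sees by testing on $\varphi G$. For $G(p)=\prod_x(p_x+\varepsilon)^{a_x}$ with $\varepsilon\ge0$, one can take $c=(4/3)^{\|a\|_1}$.
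- **(D3)** If $H$ satisfies (7) and $K$ is a stochastic matrix, so does $H(K\,\cdot)$, because $|w|\le u/4$ implies $|Kw|\le Ku/4$.

Throughout, a stochastic matrix is one whose columns are probability vectors.

## 3. Reweighted Dirichlet models

**Definition 4.** A *generator* is a pair $(H,s)$, where $H$ is a positive continuous function on some closed simplex $\Delta_I$ and $s=(s_1,\dots,s_k)$ is a real vector. Its *elementary priors* on $X$ are the measures

$$H(Kp)\,p^{ys}\,\Lambda_X(dp), \tag{8}$$

where $K$ is any $I\times X$ stochastic matrix and $y:\{1,\dots,k\}\to X$ is any map. A non-empty set $\mathscr G$ of generators is *bounded* if there are $D$ and $S$ such that, for all $(H,s)\in\mathscr G$, the function $H$ is $D$-doubling along lines and $\|s\|_1\le S$.

The sizes of $I$ and $k$ need not be bounded. The weight $s_i$ is that of a hidden observation whose category $y(i)$ is unknown. The vector $Kp$ gives the chances of an unknown noisy recoding of the observations, and $H$ weights those chances.

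Write $E_a$ for expectation under $\mathrm{Dir}(a)$. A zero parameter forces the corresponding chance to be zero. The lower expectation associated with $\mathscr G$ is

$$\underline E_{\mathscr G}[f|n]=\inf_{(H,s)\in\mathscr G}\ \inf_{K,\,y}\ \frac{E_{n+ys}[f(P)H(KP)]}{E_{n+ys}[H(KP)]}. \tag{9}$$

**Theorem 1.** *Let $\mathscr G$ be a bounded set of generators.*

*(a) Formula (9) defines an invariant tail, of an order that depends only on $D$ and $S$.*

*(b) If all weight vectors in $\mathscr G$ are non-negative and non-zero, then (9) defines, at all counts, a model that satisfies RIP and learns.*

**Example 1.** Take $H=1$ and all positive weight vectors with sum $s_0$. This gives the IDM. Keep these weights, and take instead the functions $H(z)=(\varepsilon+z_1)^{-s_0}$, $\varepsilon>0$, on a two-category simplex. Then

$$H(Kp)=\Big(\sum_x(\varepsilon+K_{1x})p_x\Big)^{-s_0},$$

and we obtain the Gamma-INID model (1).

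**Example 2.** With the same weights, take all positive continuous functions that are $D$-doubling along lines. By (D3), the resulting model is generated by the proper priors proportional to

$$H(p)\,\mathrm{Dir}(\alpha)(dp),\qquad \alpha>0,\quad\sum_x\alpha_x=s_0,$$

where $H$ is any such function on $\Delta_X$. We denote this model by $\mathscr U_{D,s_0}$.

## 4. The classification

RIP guarantees that each posterior has some refinement in the model, but it does not specify the form of that refinement. The next theorem shows that for extreme priors a Dirichlet refinement is always available.

**Theorem 2.** *Fix an invariant tail, and let $\eta\in\mathscr C_I$ be extreme. There is a vector $s\in\mathbb R^I$ with the following property. For every category set $Y$ and every map $y:I\to Y$, the cone $\mathscr C_{I\times Y}$ contains the measure*

$$\eta(du)\otimes\bigotimes_{i\in I}w_{i,y(i)}^{\,s_i}\,\Lambda_Y(dw_i), \tag{10}$$

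*written in the coordinates $p_{ij}=u_iw_{ij}$, with $u\in\Delta_I^\circ$ and $w_i\in\Delta_Y^\circ$.*

Under a posterior of (10), the proportions inside the original categories are independent Dirichlet vectors, and they are independent of the chances $u$ of those categories. Summing the table $(p_{ij})$ in the other direction produces the matrices $K$, and leads to the main result.

**Theorem 3 (Classification).** *For every invariant tail of order $b$ there is a bounded set of generators $\mathscr G$ such that*

$$\underline E[f|n]=\underline E_{\mathscr G}[f|n]$$

*for all category sets $X$, all $n\ge b$ and all continuous $f$ on $\Delta_X$. In particular, this holds for every model that satisfies RIP and learns, with $b$ as in Proposition 1.*

*If such a model is generated by priors on the open simplexes, each of these priors is a vague limit of finite positive combinations of elementary priors of $\mathscr G$.*

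Theorems 1 and 3 are converse to each other: up to increasing the order, the invariant tails are exactly the families (9) with $\mathscr G$ bounded. The infinitely many equations (4) are thereby solved. Apart from the two bounds, the generators can be chosen without any compatibility condition.

**Corollary 1.** *Let a model satisfy RIP and learn, and fix $s_0>0$. There are $s_*\in\mathbb R$, $D$ and $b$ such that, for all $X$ and all $n\ge b$,*

$$\{\mathrm{Dir}(n+s_*e_x):x\in X\}\ \subset\ \mathscr M_X(n)\ \subset\ (\mathscr U_{D,s_0})_X(n),$$

*where $e_x$ is the unit vector of category $x$.*

So no such model avoids the Dirichlet distribution. Above a threshold, each of them is also contained in a reweighted IDM of any prescribed strength.

**Example 3.** Negative weights cannot be omitted from Theorem 3. For samples of size at least two, let $\mathscr M_X(n)$ be the convex hull of the laws $\mathrm{Dir}(n-e_x)$ with $n_x\ge1$. For smaller samples, take all laws on the vertices of $\Delta_X$. This model deletes one observation.

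It satisfies RIP by the aggregation property of the Dirichlet distribution. The hypothesis of (3) holds only if $n_x\ge2$ wherever $m_x>0$, and then the conclusion is clear. The model learns, and its tail has the single generator $(1,-1)$. On two categories its cone is spanned by $p_1^{-1}\Lambda$ and $p_2^{-1}\Lambda$. A generator with non-negative weights would, for constant $K$ and $y$, place some $p_1^{a}\Lambda$ with $a\ge0$ in this cone, which is impossible.

## 5. Priors compatible with representation invariance

The classification also answers a question about a single simplex: when can given priors be completed to an invariant model? No restriction on the counts is needed here.

**Theorem 4.** *Let $\mathscr P$ be a set of probability measures on $\Delta_X^\circ$. The following are equivalent.*

*(i) There are sets of priors, one on each open simplex, that generate a model which satisfies RIP and learns, and the set for $X$ contains $\mathscr P$.*

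*(ii) For some $D$, every member of $\mathscr P$ is $D$-doubling along lines.*

With three or more categories, doubling on balls is not sufficient. For an interior point $p^*$, the density proportional to $\|p-p^*\|^{-1}$ is doubling on balls. Its integral over a segment becomes arbitrarily large as the segment approaches one through $p^*$, so it violates (6). Compare [12, Example 3.4].

**Corollary 2.** *On any simplex, each normalized Gamma prior, and each normalized $\gamma$-stable prior with $0<\gamma<1$, satisfies (i) of Theorem 4. No normalized inverse Gaussian prior does.*

The two non-invariant models of [1] therefore fail for different reasons. Any one stable prior can be placed in an invariant model that learns. A single inverse Gaussian prior, by contrast, prevents every invariant model that contains it from learning.

## 6. Discussion

Mangili and Benavoli [1] distinguish two sources of imprecision. The IDM adds hidden counts, while the Gamma-INID model behaves as if counts were moved between categories. In (9), the first effect comes from $s$. The second comes from combining $s$ with a factor $H$ that offsets the added total. Theorem 3 shows that, above the threshold, these two ingredients account for every RIP model that learns. The power function in (1) is one admissible choice of $H$ among many.

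The results have the following limits.

- The identity in Theorem 3 concerns counts $n\ge b$. By RIP it also covers, for an arbitrary sample, every inference about a partition whose cells each contain $b$ observations. It does not determine the remaining inferences.
- When some weights are negative, Theorem 1 constructs only the tail. We do not determine which of these tails extend to all counts.
- RIP is assumed for all predictive inferences. Invariance for the next observation alone, as in [4], is a weaker assumption and is not classified here.

## 7. Conclusions

We have classified, above a count threshold, the models that obey the generalized Bayes rule, satisfy RIP and learn. They are the envelopes of Dirichlet posteriors with hidden observations, reweighted by a function of an unknown noisy recoding of the chances. Doubling along lines is the exact condition for a prior on the open simplex to belong to such a model. For the design of new invariant models, what remains to be chosen is the function $H$ and the weights. The main open problem is to describe the additional freedom at small counts, which includes the prediction of unobserved categories.

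## Appendix A. Proofs

For a surjection $\rho:X\to Y$ we use the coordinates $u=\rho p$ and $v_x=p_x/u_{\rho(x)}$. In them, $p^m=u^{\rho m}v^m$, and $\Lambda_X$ is the product of $\Lambda_Y(du)$ and the Haldane measures of the fibres. We write $\mathscr M_2$ and $\mathscr C_2$ for the case of two categories, and identify that simplex with $[0,1]$.

### Appendix A.1. Proof of Proposition 1

Let $c=\underline E[P_1P_2|a]>0$. If $r\ge\max(m_1,m_2,1)$, Jensen's inequality gives $\underline E[P^m|a]\ge c^r$. So (3) applies at $a$ for every $m$. With $b=1+\max(a_1,a_2)$, all members of $\mathscr M_2(n)$, $n\ge b$, are therefore carried by $(0,1)$.

For general $X$ and $n\ge b$, apply RIP to the partition into $\{x\}$ and its complement. It shows that $P_x>0$ almost surely under every member of $\mathscr M_X(n)$. These sets are thus carried by $\Delta_X^\circ$. For measures carried by $\Delta_X^\circ$, weak convergence on the open and on the closed simplex coincide, so the sets are compact. ∎

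### Appendix A.2. Proof of Theorem 1

Let $\mathscr M_X(n)$ be the closed convex hull of the *elementary posteriors*, that is, of the laws proportional to $H(Kp)\mathrm{Dir}(n+ys)(dp)$. They are defined when all counts exceed $S$, and for all $n$ in case (b).

*Invariance.* Under $\mathrm{Dir}(a)$, the vector $u$ has law $\mathrm{Dir}(\rho a)$ and is independent of $v$. On a fibre of total parameter zero we fix $v$ arbitrarily. Moreover $Kp=K^{(v)}u$, where the $j$-th column of $K^{(v)}$ is $\sum_{\rho(x)=j}v_xK_x$. The image of an elementary posterior is therefore a mixture, over $v$, of elementary posteriors at $\rho n$.

Conversely, let $K'$ and $y'$ be given on $Y$. Put $K_x=K'_{\rho(x)}$ and choose $y$ with $\rho\circ y=y'$. The resulting elementary posterior on $X$ has the given one as its image. This proves (4).

*Tightness.* On two categories put $F(t)=H(K(t,1-t))$. By (D3), its integrals over $[t-r,t]$ and $[t,t+r]$ differ by a factor of at most $D$ when $r\le\min(t,1-t)/4$.

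Let $J_j=[2^{-j-1},2^{-j}]$ for $j\ge1$. Divide $J_{j+1}$ into four equal intervals, and compare them successively with the adjacent interval of that length in $J_j$. This gives

$$\int_{J_{j+1}}F\le L\int_{J_j}F,\qquad L=4D^4.$$

Choose an integer $b$ with $2^{b-S-1}\ge2L$. With $\alpha=ys$, the kernel $t^{b+\alpha_1-1}(1-t)^{b+\alpha_2-1}$ is at most $(2L)^{-j}$ on $J_j$, and at least $4^{-2b-S}$ on $J_1$. Hence every elementary posterior at $(b,b)$ gives $J_j$ probability at most $4^{2b+S}2^{-j}$. The same bound holds near $t=1$.

These posteriors are thus uniformly tight in $(0,1)$, and so are their updates by any fixed count. It follows that $\mathscr M_2(n)$ is carried by $(0,1)$ for $n\ge b$. By invariance, $\mathscr M_X(n)$ is carried by $\Delta_X^\circ$ for $n\ge b$. Compactness also gives $\underline E[P_1P_2|b]>0$.

*Updating.* Under the hypothesis of (3), the map $\sigma\mapsto\sigma^m$ is continuous on $\mathscr M_X(n)$ and maps segments onto segments. It maps the elementary posteriors at $n$ onto those at $n+m$. This proves (3), and with it both parts of the theorem. ∎

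### Appendix A.3. Three lemmas

**Lemma 1.** *Let $\mathscr L$ be a weakly compact set of probability measures on an open simplex, and let $G$ be positive and continuous there. The cone $\{c\,\sigma/G:c\ge0,\ \sigma\in\mathscr L\}$ is vaguely closed. If $\eta_j\to\eta$ vaguely in this cone, then $G\eta_j\to G\eta$ weakly.*

*Proof.* Suppose that $G\eta_j=c_j\sigma_j$ and $\eta_j\to\eta$ vaguely. Every subsequence has a further subsequence along which $\sigma_j\to\sigma\in\mathscr L$. Test on a continuous, compactly supported function with positive $\sigma$-integral. This shows that, along it, $c_j$ tends to a finite limit $c$. Hence $G\eta=c\sigma$, and the convergence is weak. ∎

From now until the end of Appendix A.5, fix an invariant tail of order $b$. Lemma 1 applies to its cones, with $G=p^b$.

**Lemma 2 (Weighted merging).** *Let $\rho:X\to Y$ be a surjection, let $\eta\in\mathscr C_X$, and let $g\ge0$ be a Borel function of $v$. Let $\rho_g\eta$ be the image of $g(v)\eta$ under $p\mapsto u$. If this measure is Radon, it belongs to $\mathscr C_Y$. It is Radon when $g=v^b$.*

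*Proof.* Let $g=v^m$ with $m\ge b$. Then $u^{\rho m}\rho_g\eta$ is the image of $p^m\eta$. By RIP it is a multiple of a member of $\mathscr M_Y(\rho m)$, so $\rho_g\eta\in\mathscr C_Y$.

Next let $g=v^bg_0$. The map $g_0\mapsto u^{\rho b}\rho_g\eta$ is continuous from $L^1(p^b\eta)$ to the total variation norm. By Bernstein approximation, every bounded non-negative function of $v$ is an $L^1$ limit of polynomials in $v$ with non-negative coefficients. Since $\mathscr C_Y$ is a closed convex cone, the claim holds for bounded $g_0$. For general $g$, take the increasing limit of $\min(g,jv^b)$ as $j\to\infty$. ∎

**Lemma 3 (Product refinements).** *Let $\rho:X\to Y$ be a surjection, and let $\eta\in\mathscr C_Y$ be extreme. Then $\mathscr C_X$ has an extreme member of the form $\eta(du)\otimes\lambda(dv)$.*

*Proof.* The map from $\mathscr M_X(b)$ to $\mathscr M_Y(\rho b)$ is continuous, affine and onto. The preimage of the extreme point $\eta^{\rho b}$ is a non-empty compact face. It contains an extreme point $\sigma$ of $\mathscr M_X(b)$.

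Let $0\le g_0(v)\le1$. By Lemma 2, the $u$-marginals of $g_0\sigma$ and $(1-g_0)\sigma$ are non-negative multiples of members of $\mathscr M_Y(\rho b)$. Their sum is the extreme point $\eta^{\rho b}$, so both are proportional to it. Thus $u$ and $v$ are independent under $\sigma$. Dividing $\sigma$ by $p^b=u^{\rho b}v^b$ gives the required prior. ∎

### Appendix A.4. Proof of Theorem 2

Split each category $i\in I$ into a row of cells $0,1,\dots,r_i$. Use as coordinates the row totals $u$ and the ratios

$$z_{ij}=\frac{p_{ij}}{p_{i0}+\dots+p_{ij}},\qquad 1\le j\le r_i.$$

The proportions in a row are $w_0=\prod_l(1-z_l)$ and $w_j=z_j\prod_{l>j}(1-z_l)$. Their Haldane measure is $\prod_j\Lambda(dz_j)$, where $\Lambda(dz)=dz/(z(1-z))$.

We work with products of $\eta(du)$ and one Radon measure on $(0,1)$ for each ratio. We call these measures *factors*, and write

$$[\mu;a,N]=\int z^a(1-z)^N\mu(dz).$$

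Lemma 2 gives two operations on the non-zero products that belong to the cones.

*Deletion.* Merging the cells $0,\dots,j$ of a row, with weight $v^b$, deletes its first $j$ factors, up to a positive constant.

*Merging.* Merge $q$ consecutive cells other than cell $0$, with weight $v^m$. Denote their ratios by $z_1,\dots,z_q$. The new ratio and the proportions inside the new cell are

$$z=1-\prod_{l=1}^q(1-z_l),\qquad v_l=\frac{z_l\prod_{l'>l}(1-z_{l'})}{z}.$$

All other coordinates are unchanged. So the factors $\mu_1,\dots,\mu_q$ are replaced by the image of $v^m\,\mu_1\otimes\dots\otimes\mu_q$ under $z$, which we denote by $\langle\mu_1,\dots,\mu_q\rangle_m$. The new product belongs to its cone whenever this measure is Radon, and this is always so for $m=b$. Substitution gives

$$\big[\langle\mu_1,\dots,\mu_q\rangle_m;\,m_1+\dots+m_q,\,N\big]=\prod_{l=1}^q[\mu_l;\,m_l,\,N+m_1+\dots+m_{l-1}]. \tag{A.1}$$

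**Step 1. Making all factors but the last equal.** Fix $r$. Apply Lemma 3 repeatedly, each time splitting cell $0$ of one row in two. This gives a product in the cone with $r$ non-zero factors in every row.

For $0\le j<j'<r$, merge the three blocks $[0,j]$, $(j,j']$ and $(j',r]$ of every row, with weight $v^b$. The result is a multiple of

$$\eta\otimes\bigotimes_i\big(\mu_i^{jj'}\otimes\tau_i^{j'}\big),$$

where $\mu_i^{jj'}$ and $\tau_i^{j'}$ are the merged factors of the second and third blocks. Colour the pair $\{j,j'\}$ by the posterior of this product at count $b$. The colours lie in the compact metrizable set $\mathscr M_{I\times\{0,1,2\}}(b)$, which does not depend on $r$.

Given $q$, cover this set by finitely many sets of diameter at most $1/q$. For $r$ large enough, Ramsey's theorem gives indices $j_0<\dots<j_q$ all of whose pairs have colours in one of these sets. Along a subsequence of values of $q$, these colours converge to a single law. It is a product measure, being a limit of product measures.

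Its marginals define non-zero factors $\mu_i$ and $\tau_i$. After normalization, the factors $\mu_i^{j_{l-1}j_l}$ converge vaguely to $\mu_i$, uniformly in $l$, and $\tau_i^{j_q}$ converges vaguely to $\tau_i$.

Now fix $d\ge1$, and merge each row into the blocks determined by $j_{q-d},\dots,j_q$. Letting $q\to\infty$, we find that

$$\eta\otimes\bigotimes_i\big(\mu_i^{\otimes d}\otimes\tau_i\big)$$

belongs to its cone. By deletion, $d$ may also be zero and may vary from row to row.

**Step 2. Compact sets of factors.** Call a family $(A_i,B_i)_{i\in I}$ of sets of factors *compatible* if

$$\eta\otimes\bigotimes_i\big(\nu_{i1}\otimes\dots\otimes\nu_{id_i}\otimes\nu_i'\big)$$

belongs to its cone for all $d_i\ge0$, $\nu_{ij}\in A_i$ and $\nu_i'\in B_i$. Each such condition involves finitely many factors. By Step 1 and Zorn's lemma, there is a maximal compatible family with $\mu_i\in A_i$ and $\tau_i\in B_i$.

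Products are linear and vaguely continuous in each factor. By maximality, $A_i$ and $B_i$ are therefore vaguely closed convex cones. Also, a Radon measure obtained by merging members of $A_i$ belongs to $A_i$: every product that uses it arises from an allowed product by finitely many mergings. For the same reason, $\langle\mu,\tau\rangle_m\in B_i$ whenever $\mu\in A_i$, $\tau\in B_i$ and this measure is Radon.

For non-zero $\mu\in A_i$, the measure $z^b(1-z)^b\mu$ is proportional to the law of $z_{i1}$ under a member of $\mathscr M_{I\times\{0,1,2\}}(b)$. For members of $B_i$, the same holds with $\mathscr M_{I\times\{0,1\}}(b)$. These laws range over weakly compact sets of probability measures on $(0,1)$. Hence the sections

$$\hat A_i=\{\mu\in A_i:[\mu;b,b]=1\},\qquad\hat B_i=\{\tau\in B_i:[\tau;b,b]=1\}$$

are non-empty, convex and vaguely compact. By Lemma 1, vague convergence in $A_i$ or $B_i$ implies weak convergence after multiplication by $z^b(1-z)^b$.

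We can now treat each row separately, and we drop the index $i$.

**Step 3. Control near zero.** Let $\mu\in\hat A$ and $q=2b$. Let $\nu=\langle\mu,\dots,\mu\rangle_b\in A$ be the merge of $q$ copies of $\mu$. By (A.1),

$$[\nu;qb,b]=\prod_{l=1}^q[\mu;b,lb]\le1.$$

The functional $[\,\cdot\,;qb,b]$ has a positive minimum $c_1$ on $\hat A$. Therefore $[\nu;b,b]\le1/c_1$.

Suppose that $x\le1/(2q)$ and that all $z_l$ lie in $[x/2,x]$. Then $x/2\le z\le qx\le1/2$, and every $v_l\ge1/(4q)$. Consequently

$$\frac1{c_1}\ge[\nu;b,b]\ge\Big(\frac x4\Big)^b(4q)^{-qb}\,\mu([x/2,x])^q.$$

Since $q=2b$, this gives $\mu([x/2,x])\le Cx^{-1/2}$, uniformly on $\hat A$. Summing over dyadic intervals,

$$\int_{(0,x]}z\,\mu(dz)\le C'x^{1/2}.$$

Together with Step 2, this shows that $z(1-z)^b\mu$ is a finite measure that depends weakly continuously on $\mu\in\hat A$.

**Step 4. A fixed point for the repeated factor.** Put $T\mu=\langle\mu,\mu\rangle_{(1,1)}$. The measure $z^2(1-z)^b\,T\mu$ is the image under $z$ of

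$$z_1(1-z_1)^b\mu(dz_1)\otimes z_2(1-z_2)^{b+1}\mu(dz_2).$$

By Step 3, $T\mu$ is a non-zero Radon measure and is vaguely continuous in $\mu$. By Step 2, it belongs to $A$, and $[T\mu;b,b]$ is continuous in $\mu$.

The Schauder–Tychonoff theorem applies to the map $\mu\mapsto T\mu/[T\mu;b,b]$ of $\hat A$ into itself. It gives $\mu\in\hat A$ and $c>0$ with $T\mu=c\mu$.

For integers $N\ge b$, put $F_N=[\mu;1,N]$. Since $[\mu;2,N]=F_N-F_{N+1}$, identity (A.1) becomes

$$c\,(F_N-F_{N+1})=F_NF_{N+1}.$$

Thus $1/F_{N+1}-1/F_N=1/c$, and $F_N=c/(N+a)$ for some $a>-b$. A finite measure on $[0,1]$ is determined by its moments, so

$$\mu=c\,(1-z)^a\Lambda(dz). \tag{A.2}$$

**Step 5. A fixed point for the last factor.** Keep this $\mu$, and put $T'\tau=\langle\mu,\tau\rangle_{(1,b)}$ for $\tau\in\hat B$. The measure $z^{b+1}(1-z)^b\,T'\tau$ is the image of

$$z_1(1-z_1)^b\mu(dz_1)\otimes z_2^b(1-z_2)^{b+1}\tau(dz_2).$$

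As in Step 4, there is $\tau\in\hat B$ such that $T'\tau$ is a positive multiple of $\tau$. Put $G_N=[\tau;b,N]$ for $N\ge b$. By (A.1) there is $\kappa>0$ with

$$G_N-G_{N+1}=\frac{\kappa\,G_{N+1}}{N+a},\qquad\text{that is,}\qquad\frac{G_{N+1}}{G_N}=\frac{N+a}{N+a+\kappa}.$$

The integrals of $(1-z)^N$ against $z^{\kappa-1}(1-z)^{a-1}dz$ satisfy the same recursion. Hence

$$\tau\propto z^{\kappa-b}(1-z)^a\Lambda(dz). \tag{A.3}$$

**Step 6. Conclusion.** A row with $d=|Y|-1$ factors (A.2), followed by the factor (A.3), carries a multiple of the measure

$$w_0^{\,a}\,w_{d+1}^{\,\kappa-b}\,\Lambda(dw).$$

Merge its cells $0$ and $d+1$ with weight $v^b$. The integral over $v$ is the finite Beta integral with parameters $a+b$ and $\kappa$. What remains is a multiple of $w_0^{\,a+\kappa-b}\Lambda(dw)$, on $|Y|$ cells.

By compatibility and Lemma 2, this can be done in all rows together. Let $s_i$ be the value of $a+\kappa-b$ in row $i$; it does not depend on $Y$. Relabel the cells of row $i$ so that cell $0$ becomes $y(i)$. This gives (10). ∎

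### Appendix A.5. Proof of Theorem 3

Let $\eta\in\mathscr C_I$ be extreme, and take $s$ from Theorem 2. Define the Radon measure $h$ by

$$\eta(du)=\prod_iu_i^{s_i-1}\,h(du).$$

Let $Q$ be a random vector whose density $\varphi$ is continuous and has compact support in $\Delta_I^\circ$. For $0<\varepsilon<1$ and $z\in\Delta_I$, put

$$H_\varepsilon(z)=\varepsilon^{1-|I|}\int\varphi\Big(\frac{u-(1-\varepsilon)z}{\varepsilon}\Big)h(du). \tag{A.4}$$

For fixed $\varepsilon$, all these integrals involve one compact subset of $\Delta_I^\circ$. So $H_\varepsilon$ is continuous on the closed simplex. Also $H_\varepsilon(z)dz\to h$ vaguely as $\varepsilon\to0$. If $h$ has a continuous density, then $H_\varepsilon(z)=E[h((1-\varepsilon)z+\varepsilon Q)]$.

**Step 1. The elementary priors belong to the cones.** We claim that, for all $Y$, $K$ and $y$,

$$H_\varepsilon(Kt)\,t^{ys}\Lambda_Y(dt)\in\mathscr C_Y. \tag{A.5}$$

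In the table $I\times Y$, use the column totals $t_j=\sum_ip_{ij}$ and the stochastic matrix $V_{ij}=p_{ij}/t_j$. Then $u=Vt$. If $h$ has a continuous density, the measure (10) equals

$$h(u)\prod_ip_{i,y(i)}^{s_i}\,\Lambda_{I\times Y}(dp)=h(Vt)\,t^{ys}\Lambda_Y(dt)\,\prod_iV_{i,y(i)}^{s_i}\prod_{i,j}V_{ij}^{-1}\,dV.$$

Let $K'$ be a random stochastic matrix, independent of $Q$, whose density is continuous and has compact support among the matrices with positive entries. Let $\psi$ be the density of the matrix with columns $(1-\varepsilon)K'_j+\varepsilon Q$. It is again continuous with compact support. Merge each column of the table into one cell, using the weight

$$g(V)=\psi(V)\prod_iV_{i,y(i)}^{-s_i}\prod_{i,j}V_{ij}.$$

The resulting measure is

$$E[H_\varepsilon(K't)]\,t^{ys}\Lambda_Y(dt). \tag{A.6}$$

This identity between measures holds for every Radon measure $h$. Indeed, when tested on a continuous function of $t$ with compact support, both sides are vaguely continuous in $h$, and measures with continuous densities are vaguely dense.

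By Theorem 2 and Lemma 2, the measure (A.6) belongs to $\mathscr C_Y$. Let the law of $K'$ concentrate at an arbitrary stochastic matrix $K$. Since $H_\varepsilon$ is uniformly continuous, (A.5) follows.

**Step 2. The bound on the weights.** As $h\ne0$, some $H_\varepsilon$ is positive at some point. Take all columns of $K$ equal to that point, and let $Y=\{1,2\}$. Send the positive weights to category $1$ and the others to category $2$. Let $S_+$ and $-S_-$ be the two sums.

By (A.5), $t_1^{S_+}t_2^{-S_-}\Lambda\in\mathscr C_2$. Hence $S_-<b$, and $\mathrm{Dir}(b+S_+,b-S_-)\in\mathscr M_2(b)$. With $c_2=\underline E[P_2|b]>0$, we obtain

$$c_2\le\frac{b-S_-}{2b+S_+-S_-}\le\frac{b}{b+S_+}.$$

Therefore $\|s\|_1\le b+S_+\le S$, where $S=b/c_2$ depends only on the tail.

**Step 3. The doubling bound.** By compactness, there is $\delta\in(0,1/4]$ such that every member of $\mathscr M_2(b)$ gives $[\delta,1-\delta]$ probability at least $1/2$.

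Let $F(t)$, $0\le t\le1$, be the restriction of $H_\varepsilon$ to any segment of $\Delta_I$. Apply (A.5) with the endpoints of the segment as the columns of $K$, and with $y\equiv1$. For $\omega(t)=t^{b+\sum_is_i-1}(1-t)^{b-1}$, it gives

$$\int_0^1F\omega\le2\int_\delta^{1-\delta}F\omega.$$

Bounding the ratio of the values of $\omega$ on $[\delta/2,1-\delta/2]$, we get

$$\int_{\delta/2}^{1-\delta/2}F\le C_1\int_\delta^{1-\delta}F,\qquad C_1=2(2/\delta)^{2b+S}.$$

Write $cJ$ for the dilation of a segment $J$ about its midpoint, and put $\theta=(1-\delta)/(1-2\delta)>1$. Since $1/(1-2\delta)\le2$, we have shown that

$$2J\subset\Delta_I\quad\Longrightarrow\quad\int_{\theta J}H_\varepsilon\le C_1\int_JH_\varepsilon.$$

Let $|w|\le u/4$ and $J=[u-w,u]$. Then $6J\subset\Delta_I$, and $3J$ contains $[u,u+w]$. Let $\ell$ be the least integer with $\theta^\ell\ge3$. Applying the last inequality to $J,\theta J,\dots,\theta^{\ell-1}J$ proves (7), with $D=C_1^\ell$. This constant depends only on the tail.

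**Step 4. Positivity.** Suppose that a continuous non-negative function satisfies (7) and vanishes on a non-empty open set. Moving along segments in short steps shows that it vanishes everywhere.

If $h$ vanished on a non-empty open set, each $H_\varepsilon$ with $\varepsilon$ small would also vanish on such a set, and hence everywhere. This would give $h=0$. So $h$ has full support, and (A.4) shows that $H_\varepsilon>0$ on $\Delta_I$.

**Step 5. Generation.** Let $\mathscr G$ consist of the pairs $(H_\varepsilon,s)$ obtained from all $\varepsilon$ and all extreme priors, on simplexes of every dimension. By Steps 2–4, it is a bounded set of generators. By Step 1, its elementary posteriors at $n\ge b$ lie in $\mathscr M_X(n)$.

Take $Y=I$, with $K$ and $y$ the identity. As $\varepsilon\to0$, the priors (A.5) converge vaguely to $\eta$. By Lemma 1, their posteriors converge weakly to $\eta^n$. So every extreme point of $\mathscr M_X(n)$ is a limit of elementary posteriors. By the Krein–Milman theorem, $\mathscr M_X(n)$ is their closed convex hull, which proves the stated identity.

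Dividing by $p^b$ at $n=b$ shows that $\mathscr C_X$ is the vaguely closed convex cone generated by the elementary priors. If $\pi$ is one of the priors generating the model, then $\pi^b\in\mathscr M_X(b)$, so $\pi\in\mathscr C_X$. This proves the last assertion. ∎

### Appendix A.6. Proof of Corollary 1

Take $\mathscr G$ from Theorem 3, with bounds $D_0$ and $S$. Choose one generator, a matrix $K$ with equal columns, and $y\equiv x$. This gives the first inclusion, with $s_*=\sum_is_i$.

For the second, fix $\alpha'>0$ with sum $s_0$. An elementary prior $H(Kp)p^\alpha\Lambda_X$ is the vague limit, as $\varepsilon\to0$, of

$$\Big[H(Kp)\prod_x(p_x+\varepsilon)^{\alpha_x-\alpha_x'}\Big]\,p^{\alpha'}\Lambda_X.$$

By (D2) and (D3), the bracket is $D$-doubling along lines, with $D=D_0(4/3)^{2(S+s_0)}$. The cones of the model are therefore contained in those of $\mathscr U_{D,s_0}$. Take for $b$ the larger of the two orders. ∎

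### Appendix A.7. Proof of Theorem 4

Assume (i), and take $\mathscr G$ from Theorem 3, with bounds $D_0$ and $S$. By (D2) and (D3), its elementary priors on $X$ are doubling along lines, with constant $D_0(4/3)^{2(S+|X|)}$. By (D1) and the last assertion of Theorem 3, so is every member of $\mathscr P$.

Assume (ii), and let $\pi\in\mathscr P$. Define $H_\varepsilon$ by (A.4), with $I=X$ and $h=\pi$. If $|w|\le z/4$, the integrand in (A.4) is supported in $O_{(1-\varepsilon)w}$. Testing (6) on it, with direction $(1-\varepsilon)w$, shows that $H_\varepsilon$ satisfies (7). It is positive by the argument of Step 4 in Appendix A.5.

So $H_\varepsilon(p)dp$, once normalized, is a prior of $\mathscr U_{D,|X|}$, with $\alpha=(1,\dots,1)$. The measures $H_\varepsilon(p)dp$ converge vaguely to $\pi$, and their total masses are at most $(1-\varepsilon)^{1-|X|}$. Hence they converge weakly.

Since $\int p^nd\pi>0$ for every $n$, the posteriors converge as well. Adding $\mathscr P$ to the priors of $\mathscr U_{D,|X|}$ therefore changes none of its closed convex sets of posteriors. By Theorem 1(b), this model satisfies RIP and learns. ∎

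### Appendix A.8. Proof of Corollary 2

A normalized Gamma prior has a density proportional to (1). It is doubling along lines by (D2).

Let $M=|X|$. Normalizing independent positive variables with densities $f_x$ gives the density

$$g(p)=\int_0^\infty r^{M-1}\prod_xf_x(rp_x)\,dr.$$

A one-sided $\gamma$-stable density is continuous, positive and unimodal on $(0,\infty)$, and it is asymptotic to a positive multiple of $t^{-1-\gamma}$ at infinity [14]. Hence there is $c>0$ with $f_x(\lambda t)\ge cf_x(t)$ for all $x$, all $t>0$ and $1\le\lambda\le2$.

Let $p=u+tw$, with $u\in O_w$ and $|t|\le1$. The numbers $4p_x/(3u_x)$ and $5u_x/(4p_x)$ lie in $[1,2]$. Rescaling $r$ by $4/3$ and by $5/4$ gives $g(p)\ge c^Mg(u)$ and $g(u)\ge c^Mg(p)$. So (D2) applies again.

The normalized inverse Gaussian density is a product of powers of the $p_x$, a power of $R=(\sum_x\alpha_x^2/p_x)^{1/2}$, and a modified Bessel function of the second kind evaluated at a positive multiple of $R$ [1, Eq. (32)]. Consider the line on which $p_1=t$ and the other chances are equal. The exponential decay of the Bessel function gives, for some $c'>0$,

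$$\log g=-c'\,t^{-1/2}+O(\log(1/t))\qquad(t\to0).$$

The ratio of the integrals of $g$ over $[t,6t/5]$ and $[4t/5,t]$ therefore tends to infinity. So $g$ is not doubling along lines. Theorem 4 gives all three conclusions. ∎
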